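# The Price of the Bottleneck: Episodes versus Deployments for Value-Preserving Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

State abstraction allows an agent to learn from far fewer episodes than there are states. The Bottleneck Simulator of Serban et al. (2018) rests on the hope that the abstraction only needs to preserve optimal values. In real-world applications, however, data arrives in a few large batches, or deployments. We study how many deployments a value-preserving abstraction requires.

With $|Z|$ abstract states and an exact one-step abstract model, $O(|Z|)$ deployments of one episode each suffice. We prove that large batches barely improve on this: for every $\delta>0$, a learner with quasi-polynomially many episodes needs $|Z|^{1-\delta}$ deployments, even with two actions and a polylogarithmic horizon $H$. A Markovian abstraction needs only $H$.

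We then find a threshold. With $\exp(H^\lambda)$ episodes and $1/2<\lambda<1$, the optimal number of deployments is $\Theta(H^{2-2\lambda})$. For $\lambda<1/2$ it is at least $|Z|^{(1-2\lambda)/(1-\lambda)}/H$. A new algorithm attains this exponent on every task whose optimal values are zero or one.

## 1 Introduction

Reinforcement learning (RL) works best when the policy can be revised after every episode. Systems that interact with people are seldom trained in this way. A policy is released, many interactions are logged, and a new policy is computed from the log. Each release is expensive, so the number of deployments matters as much as the number of episodes.

Serban et al. (2018) designed the Bottleneck Simulator for this situation. It predicts the abstract class of the next state, and then replays a logged state from that class. Their analysis isolates the *structural discrepancy*, the largest difference in optimal value between two states of one class. They express the hope that a small discrepancy permits learning when the states vastly outnumber the data. They also suggest giving up predictive accuracy in exchange for an abstraction that serves the policy.

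With unlimited deployments this hope is justified (Dong et al., 2019; Efroni et al., 2020). If the abstract states form a Markov decision process of their own, $H$ deployments suffice (see Barnea et al., 2026). The case in between is the one that motivated the method: the abstraction preserves values only, and deployments are scarce.

We make three contributions. First, we show that learning in this case is almost completely sequential. Nearly one deployment per abstract state is necessary, whichever logging policies are used. Second, we show that the obstacle disappears at about $\exp(\sqrt H)$ episodes, and we determine the number of deployments above this threshold up to a constant factor. Third, we determine the exponent of $|Z|$ at every point below the threshold for tasks whose optimal values are zero or one.

## 2 Background

### 2.1 Definitions

We consider a finite, undiscounted Markov decision process (MDP) with horizon $H$, action set $A$ and initial state $s_1$. The state set $S$ is divided into $H$ layers, one for each step. Rewards $R(s,a)$ are nonnegative and sum to at most one along every trajectory. The optimal value functions are $V^*$ and $Q^*$.

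An abstraction is a map $f:S\to Z$, and we call $f(s)$ the *label* of $s$. An *instance* is an MDP together with an abstraction of zero structural discrepancy. That is, for some unknown $v:Z\to[0,1]$,
$$V^*(s)=v(f(s))\qquad\text{for all } s\in S.$$
Nothing else is assumed about the transitions.

An instance is *sure-win* if reward is paid only at step $H$, depends only on the state, and $V^*$ takes values in $\{0,1\}$. Its transitions may be stochastic, but each state can either be won with certainty or not be won at all.

### 2.2 Learning from Few Deployments

The learner knows $H$, $A$, $Z$ and $f$. At each state $s$ it visits, it also sees $R(s,a)$ and the distribution $P(z'\mid s,a)$ of the next label, for every action $a$. This idealizes the classifier of the Bottleneck Simulator as being exact on all visited states. We call this information the *classifier output*.

In a *deployment*, the learner submits a list of policies and receives one episode for each. A policy may be randomized and may depend on everything seen in its own episode and in earlier deployments. After at most $T$ deployments, with at most $N$ episodes in total, the learner outputs a policy $\hat\pi$. The learner is *$\epsilon$-optimal* on an instance if $\mathbb E\,V^{\hat\pi}(s_1)\ge V^*(s_1)-\epsilon$.

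Our point of comparison is real-time dynamic programming (Barto et al., 1995). The next bound is a version of its analysis by Efroni et al. (2020), and a short proof is included in the appendix.

**Proposition 1.** *Some learner is $\epsilon$-optimal on every instance using $\lceil 2|Z|/\epsilon\rceil$ deployments of one episode each.*

## 3 The Password Maze

### 3.1 Definition

Fix integers $m,\ell\ge2$ and $1\le r\le\ell$, and a horizon $H\ge512m\ell^2+2$. Let $A=\{0,1\}$ and $p=1/(8m\ell)$.

Every sequence $x\in[m]^j$ with $1\le j\le r$ has a secret *password* $\omega_x\in\{0,1\}^\ell$. A word submitted to $\omega_x$ is *accepted* if it agrees with $\omega_x$ in at least $3\ell/4$ positions. Otherwise it is *rejected*.

A *frame* is a triple $(i,k,b)\in[m]\times[\ell]\times\{0,1\}$. A *stack* is a sequence $u=((i_1,k_1,b_1),\dots,(i_j,k_j,b_j))$ of at most $r$ frames, and its address is $\bar u=(i_1,\dots,i_j)$. Its $n$-th frame is *true* if $b_n=\omega_{(i_1,\dots,i_n)}(k_n)$. A stack is true if all its frames are true.

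The labels are:

- $\mathrm{Ask}(u,i,k)$, for $|u|<r$, $i\in[m]$ and $k\in[\ell]$;
- $\mathrm{Audit}(u)$, for $1\le|u|\le r$;
- the absorbing labels Win and Lose.

With $B=2m\ell\ge8$, there are at most $\frac87B^r$ Audit labels and half as many Ask labels. Hence $|Z|\le2B^r$.

A state consists of the step number, a label and, at an Ask label, the $k-1$ bits typed so far in the current *attempt*. A new attempt begins whenever $k=1$. The episode starts at $\mathrm{Ask}(\emptyset,1,1)$. During steps $1,\dots,H-2$, the transitions are as follows.

**Ask**: At $\mathrm{Ask}(u,i,k)$, the action $b$ is a guess of $\omega_{(\bar u,i)}(k)$.

- With probability $p$ the guess is *challenged*, and $(i,k,b)$ is appended to $u$ to give $u'$. The next label is $\mathrm{Ask}(u',1,1)$ if $|u'|<r$, and $\mathrm{Audit}(u')$ if $|u'|=r$.
- If there is no challenge and $k<\ell$, the next label is $\mathrm{Ask}(u,i,k+1)$.
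- If there is no challenge and $k=\ell$, the typed word is submitted to $\omega_{(\bar u,i)}$. Rejection leads to $\mathrm{Ask}(u,i,1)$. Acceptance leads to $\mathrm{Ask}(u,i+1,1)$ if $i<m$. If $i=m$, acceptance leads to $\mathrm{Audit}(u)$, or to Win when $u$ is empty.

**Audit**: Let $u'$ be $u$ followed by $(i,k,b)$. At $\mathrm{Audit}(u')$ the action is ignored. The next label is $\mathrm{Ask}(u,i,1)$ if the last frame is true, and Lose otherwise.

At step $H-1$ there is a *time-out*: an Ask or Audit label moves to Win if its stack is true, and to Lose otherwise. The only reward is $1$, paid at step $H$ on the label Win.

The abstraction has zero discrepancy. From a true stack, guessing correctly leads only to true stacks or to Win. From a false stack, every action leads only to false stacks or to Lose. By backward induction, $V^*=1$ on true stacks and on Win, and $V^*=0$ elsewhere. So the maze is a sure-win instance with $V^*(s_1)=1$. The label and the step number even determine $Q^*$.

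### 3.2 Learning

A bit of a password is revealed only by an audit. To reach the audit, the agent must first pass through a smaller maze. The passwords must therefore be learned one at a time, in the post-order of an $m$-ary tree with $m^r$ leaves.

Episodes are nevertheless short. An agent that knows the passwords is rarely challenged, so it leaves the maze quickly. An agent that does not know them keeps being rejected, and is soon challenged on a wrong guess. Neither agent can wait for the time-out.

## 4 Mathematical Analysis

We give a lower bound, an upper bound, and then the trade-off between episodes and deployments.

**Theorem 1.** *For every learner with $T<m^r$ deployments and $N$ episodes, there is a choice of passwords in the maze for which*
$$\mathbb E\,V^{\hat\pi}(s_1)\le 3(N+1)He^{-\ell/8}.$$

**Corollary 1.** *Fix $\delta>0$ and $c\ge1$, and let $|Z|$ be large. There is a horizon $H=(\log|Z|)^{O(1)}$ at which every learner that is $1/2$-optimal on all two-action instances, and uses at most $\exp(\ln^c|Z|)$ episodes, needs $|Z|^{1-\delta}$ deployments.*

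*Proof.* See Appendix B.

The maze needs a horizon quadratic in the password length $\ell\approx\log N$. The next theorem shows that this cannot be avoided. Its learner is a multi-step version of the Bottleneck Simulator, which passes through the abstraction only at $J$ checkpoints.

**Theorem 2.** *For every $1\le J\le H$ and $0<\epsilon\le1/2$, some learner is $\epsilon$-optimal on every instance using $J(J+1)/2$ deployments and $N$ episodes, where*
$$\log N=O\!\left(\frac HJ\log|A|+J\log\frac{H|Z|}{\epsilon}\right).$$

*Proof.* See Appendix C.

Given $H$, $|Z|$ and $N$, let $T^*$ be the least number of deployments with which a learner can be $1/50$-optimal on all two-action instances. Let $T^*_{\mathrm{win}}\le T^*$ be the same quantity for sure-win instances.

**Theorem 3.** *Fix $\kappa\ge2$ and $0<\lambda<1$. Let $|Z|=\lfloor H^\kappa\rfloor$ and $N=\lfloor\exp(H^\lambda)\rfloor$, and let $H$ be large.*

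*(a) If $\lambda>1/2$, then both $T^*$ and $T^*_{\mathrm{win}}$ are $\Theta(H^{2-2\lambda})$.*

*(b) If $\lambda<1/2$, then*
$$H^{-1}|Z|^{\rho}\;\le\;T^*_{\mathrm{win}}\;\le\;H^3|Z|^{\rho},\qquad\text{where }\ \rho=\frac{1-2\lambda}{1-\lambda}.$$

*Proof.* See Appendix D.

The powers of $H$ in part (b) do not depend on $\kappa$, so the exponent $\rho$ is exact. The results describe three regimes.

**Moderate Data**: By Proposition 1 and Corollary 1, replacing single episodes by quasi-polynomially large batches may save only a factor $O(|Z|^\delta)$ in deployments. At the same horizon, a Markovian abstraction needs only polylogarithmically many. Giving up predictive accuracy can thus raise the number of deployments almost exponentially, even when no value information is lost.

**Data below the Threshold**: Write $L=\log N$. Each level of the maze multiplies the number of deployments by about $H/L^2$ and the number of labels by about $H/L$. This gives the exponent $\rho$. The matching learner exploits the fact that, in a sure-win instance, any label that can lead to a winning label is itself winning. Its searches either keep finding new labels, or they overlap so much that a few guessed labels reveal how to proceed.

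**Data above the Threshold**: Once $\log N$ exceeds a constant times $\sqrt{H\log(H|Z|)}$, Theorem 2 gives at most $H$ deployments, however many labels there are.

## 5 Related Work

**State Abstraction**: Li et al. (2006) distinguish abstractions that preserve the model from those that preserve only optimal values. Van Roy (2006) showed that the loss of aggregation depends on how states are weighted within a class. Polynomial sample bounds for value-preserving abstractions are due to Jiang et al. (2017), Dong et al. (2019) and Efroni et al. (2020). The number of policy changes in these algorithms grows with $|Z|$, and Theorem 1 shows that it must. Jia et al. (2024) use aggregation to prove an exponential lower bound for policy evaluation from one fixed log. Our learner chooses its logging policies and may revise them many times.

**Deployment Efficiency**: The term is due to Matsushima et al. (2021). For linear MDPs of dimension $d$, Huang et al. (2022) prove lower bounds of $\Omega(dH)$ deployments for deterministic policies and $\tilde\Omega(H)$ for arbitrary policies. They and Qiao and Wang (2023) obtain dimension-free upper bounds under reachability conditions.

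For tabular reward-free exploration, Barnea et al. (2026) show that $H$ deployments suffice with polynomial data, whereas $T<H$ deployments require batches of size $\Omega(|A|^{(H-1)/T}/T)$. In discounted problems with linear values, Zanette (2021) shows that one batch is insufficient. Johnson et al. (2024) raise this to $\Omega(\log\log d)$ batches in a different query model. Corollary 1 is nearly linear in the size of the representation, and it holds for arbitrary policies, two actions and plain aggregation.

**Techniques**: Revealing one secret per round is the standard route to lower bounds on adaptivity (Nemirovski, 1994; Balkanski and Singer, 2018). A tree that must be evaluated in order and is checked by random challenges also appears in proofs of sequential work (Cohen and Pietrzak, 2018). The additional difficulty here is that the labels must determine the optimal values exactly while hiding the secrets. Our learners use importance sampling over a policy class (Kearns et al., 1999), one exploration policy per abstract state (Du et al., 2019), and random hitting sets as in parallel reachability (Ullman and Yannakakis, 1991).

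## 6 Conclusion

Zero structural discrepancy is enough for learning from few episodes, but not for doing so in few deployments. With polynomial data, the cycle of logging, simulating and redeploying may have to be repeated nearly once per abstract state.

One case remains open. For general optimal values and $\lambda<1/2$, we prove only $|Z|^\rho/H\le T^*\le O(|Z|)$, because the matching learner needs the sure-win property. The learners of Theorems 2 and 3 also enumerate large policy classes, so we make no claim about their running time.

## Appendix A: Preliminaries

### A.1 Proposition 1

Keep a table $U:Z\to[0,1]$, initially equal to one. At state $s_h$, play an action maximizing $R(s_h,a)+\sum_{z'}P(z'\mid s_h,a)U(z')$, where the sum is empty at step $H$. If the maximum is below $U(f(s_h))$, lower that entry to the maximum. Call the decrease $\Delta_h$.

The maximum is at least $V^*(s_h)$ whenever $U\ge v$, so $U\ge v$ holds throughout. Let $U_h$ be the table before step $h$. Since $U_h\le U_{h+1}+\Delta_h$,
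$$U_h(f(s_h))\le R(s_h,a_h)+\sum_{z'}P(z'\mid s_h,a_h)U_{h+1}(z')+2\Delta_h.$$
Summing over $h$ bounds the expected suboptimality of an episode by $2\,\mathbb E\sum_h\Delta_h$. The decreases over all episodes total at most $|Z|$. It therefore suffices to output the policy of a uniformly chosen episode. ∎

### A.2 One Password per Deployment

Consider a two-action environment that depends on passwords $\omega_1,\dots,\omega_n\in\{0,1\}^\ell$ only through *calls* made by its transitions. A *submission* asks whether $\omega_i$ accepts a given word. An *audit* asks whether $\omega_i(k)=b$. Assume the following.

1. Every state is of one of two types. In the first, each action can make at most one call, a submission determined by the state and the action. In the second, both actions have the same effect: they make one fixed audit, and failure leads to the absorbing label Lose.
2. However the calls are answered, $\omega_i$ with $i\ge2$ is audited only after $\omega_{i-1}$ has accepted a word in the same episode.

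**Lemma 1.** *Let the passwords be independent and uniform, and let a learner use at most $n$ deployments and $N$ episodes. With probability at least $1-2NHe^{-\ell/8}$, for every $t$, no password of index $t$ or more accepts a word during deployment $t$.*

*Proof.* Let $E_t$ be the environment that rejects all submissions to $\omega_t,\omega_{t+1},\dots$ and answers all other calls truthfully. By assumption 2 it never audits an index above $t$. Its episodes, including the classifier outputs, therefore depend only on $\omega_1,\dots,\omega_t$.

Consider the ideal experiment in which deployment $t$ is run in $E_t$. The policies submitted in deployment $t$, and their number, are then independent of $\omega_t,\dots,\omega_n$. Call an episode of this deployment *bad* if it visits a state at which some action can submit a word that a password of index at least $t$ would really accept.

Let $E_t'$ be $E_t$ with all audits of $\omega_t$ succeeding. Run a submitted policy in $E_t$ and $E'_t$ with the same random coins. By assumption 1, the observations first differ at a state from which $E_t$ moves to Lose whatever the action. So every state visited in $E_t$ before Lose is also visited in $E'_t$.

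The episode in $E_t'$ is independent of $\omega_t,\dots,\omega_n$, and it offers at most $2H$ possible submissions. By Hoeffding's inequality, a uniform password accepts a fixed word with probability at most $e^{-\ell/8}$. The expected number of bad episodes is thus at most $2NHe^{-\ell/8}$.

If no episode is bad, every call available at a visited state has the same answer in the ideal and real experiments. Run with the same coins, the two experiments then coincide, classifier outputs included. ∎

### A.3 Estimation over a Window

**Lemma 2.** *Let $\sigma$ be a policy for the steps before $h$, let $\Pi$ be a finite set of deterministic policies, let $1\le w\le H$, and let $p,\eta,\delta\in(0,1)$. One deployment of*
$$O\!\left(\frac{|A|^{2w}}{p\eta^2}\log\frac{2H|Z||\Pi|}{\delta}\right)$$
*episodes yields the following with probability at least $1-\delta$.*

- *A set $G$ of labels. It contains every label that $\sigma$ reaches at step $h$ with probability at least $p$, and none reached with probability below $p/8$.*
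- *For each $z\in G$ and $\pi\in\Pi$, nonnegative estimates of what happens when $\sigma$ is followed by $w$ actions of $\pi$, conditional on $f(s_h)=z$. They give the expected reward of these actions, and the probability of each label after each action, to within $\eta/2$.*

*The window is cut short if the episode ends.*

*Proof.* Let $n=\lceil8|A|^{2w}\eta^{-2}\ln(8H|Z|^2|\Pi|/\delta)\rceil$. Play $\lceil2n/p\rceil$ episodes of $\sigma$ followed by uniform actions. Let $G$ consist of the labels seen at least $n$ times at step $h$. Chernoff's bound gives the first claim except with probability $|Z|e^{-n/6}\le\delta/2$.

For $z\in G$, take the first $n$ episodes with label $z$ at step $h$. Given the labels at that step, they are independent draws from the conditional law. Weight an episode by $|A|^{w'}$ if the $w'\le w$ actions in its window agree with $\pi$, and by zero otherwise. The weighted rewards and label indicators are unbiased and lie in $[0,|A|^w]$. Hoeffding's inequality and a union bound over at most $|Z||\Pi|(H|Z|+1)$ estimates give the second claim. ∎

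## Appendix B: Theorem 1

We first show that the time-out is almost never reached.

**Lemma 3.** *For all passwords and every policy, the label at step $H-1$ is Win or Lose with probability at least $1-e^{-\ell}$.*

*Proof.* Suppose the label is neither. Every Audit step follows an Ask step, so the first $H-2$ steps include at least $n=256m\ell^2$ Ask steps. Among the first $n$ Ask steps, let $C$ count challenges, $W$ count wrong guesses, and $F$ count challenged wrong guesses. A false frame cannot leave the stack without leading to Lose. Hence $F\le r$.

An attempt takes at most $\ell$ Ask steps. It ends in a challenge, an acceptance or a rejection, except that the last attempt may be unfinished. The outermost maze, and the maze opened by each challenge, contribute at most $m$ acceptances each. So at most $(m+1)(C+1)$ attempts are not rejected. A rejected attempt contains more than $\ell/4$ wrong guesses. Therefore
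$$n\le\tfrac32m\ell(C+1)+4W.$$

Since $pn=32\ell$, Chernoff's bound gives $C\le64\ell$ except with probability $e^{-10\ell}$. When $C\le64\ell$, the inequality above forces $W\ge n/8$.

Each wrong guess is challenged by a fresh coin of bias $p$. So $2^{-F}(1-p/2)^{-W}$, tracked along the episode, is a martingale with mean one. By Markov's inequality,
$$\Pr(F\le r,\ W\ge n/8)\le2^re^{-pn/16}=2^re^{-2\ell}.$$
Finally, $2^re^{-2\ell}+e^{-10\ell}\le e^{-\ell}$ because $r\le\ell$ and $\ell\ge2$. ∎

*Proof of Theorem 1.* Draw the passwords independently and uniformly. Treat one episode of $\hat\pi$ as deployment $T+1$.

Modify the maze so that the time-out always leads to Lose. By Lemma 3, this changes the experiment with probability at most $(N+1)e^{-\ell}$. The modified maze uses its passwords only through calls, and it satisfies assumption 1 of Section A.2.

Number the passwords in post-order, so that the children of a node come from left to right and precede the node itself. There are $n\ge m^r$ passwords, and the last is $\omega_{(m)}$. We check assumption 2 for the password at $x=(i_1,\dots,i_j)$.

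- If $j<r$, an Audit label with address $x$ is entered only through an acceptance at $(x,m)$. This is the predecessor of $x$.
- If $j=r$ and $x\ne(1,\dots,1)$, let $a$ be the last position with $i_a>1$. The $a$-th frame was appended at an Ask label with index $i_a$. That label is reached only after an acceptance at $(i_1,\dots,i_{a-1},i_a-1)$, which is the predecessor of $x$.

Since $T+1\le n$, Lemma 1 applies. Except with probability $2(N+1)He^{-\ell/8}$, the last password accepts no word in the final episode, and that episode then earns nothing. Adding the two probabilities bounds the average value over passwords by $3(N+1)He^{-\ell/8}$. Some choice of passwords does no better than the average. ∎

*Proof of Corollary 1.* Take $\ell=\lceil9\ln^c|Z|\rceil$, $a=\lceil1/\delta\rceil$, $m=(2\ell)^a$ and $H=512m\ell^2+2$. Let $r$ be the largest integer with $2(2m\ell)^r\le|Z|$. For large $|Z|$ we have $1\le r\le\ell$, and the bound in Theorem 1 tends to zero. By the maximality of $r$,
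$$m^r\ge\frac1m\left(\frac{|Z|}2\right)^{\log m/\log(2m\ell)}.\tag{1}$$
The exponent is $a/(a+1)>1-\delta$, and $m$ is polylogarithmic in $|Z|$. ∎

## Appendix C: Theorem 2

Divide the horizon into $J$ nonempty blocks of length at most $\lceil H/J\rceil$. The first step of a block is its *checkpoint*. Put $\eta=\epsilon/(14J^2|Z|)$.

Let $\Pi$ consist of the greedy policies, as in Section A.1 with fixed tie-breaking, for all tables $U:Z\to[0,1]$ whose entries are multiples of $\eta/H$. Then $\log|\Pi|=O(|Z|\log(H/\eta))$. Rounding $v$ down gives a policy $\pi^\circ\in\Pi$ with $Q^*(s,\pi^\circ(s))\ge V^*(s)-\eta/H$ at every state.

**Learner**: There are $J$ passes. At the start of pass $j$, the output policy has been fixed on the blocks before $j$. Apply Lemma 2 to this policy and block $j$, with $p=\eta$. Let $G_j$ be the resulting set of labels, and call the fixed policy the *route* to each of them.

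Now suppose that for $z\in G_i$ and $\pi\in\Pi$ we have estimates $\hat r(z,\pi)$ of the reward in block $i$, and $\hat p(z'\mid z,\pi)$ of the label at the next checkpoint. Let $G_{i+1}$ contain each $z'$ for which some $\hat p(z'\mid z,\pi)$ is at least $\eta$. The route to $z'$ is the route to that $z$, followed by that $\pi$.

Each such extension multiplies the probability of arrival by at least $\eta/2$. So every route arrives with probability at least $(\eta/8)^J$. In the next deployment, apply Lemma 2 with this value of $p$ to all the new routes at once. Continue up to block $J$, and set $G_{J+1}=\emptyset$.

Then compute backwards
$$\hat Q_i(z,\pi)=\hat r(z,\pi)+\sum_{z'\in G_{i+1}}\hat p(z'\mid z,\pi)\,\hat v_{i+1}(z'),\qquad \hat v_i(z)=\min\{1,\max_\pi\hat Q_i(z,\pi)\}.$$
On block $j$, the output policy plays a maximizer of $\hat Q_j(z,\cdot)$ if the checkpoint label $z$ lies in $G_j$. Otherwise it plays arbitrarily.

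Pass $j$ takes $J-j+1$ deployments. Lemma 2 is used at most $J^2|Z|$ times, and we choose $\delta$ so that all uses succeed with probability at least $1-\epsilon/2$. This gives the stated numbers of deployments and episodes.

**Accuracy**: Assume that all uses succeed. Let $Q_i(z,\pi)$ be the true expected reward of block $i$ plus the optimal value at the next checkpoint, conditional on arriving at $z$ by its route. Every state with label $z$ has optimal value $v(z)$. Hence, whichever route was used,
$$v(z)-\eta\le Q_i(z,\pi^\circ)\le\max_\pi Q_i(z,\pi)\le v(z).$$

Let $e_i=\max_{z\in G_i}|\hat v_i(z)-v(z)|$, with $e_{J+1}=0$. A label outside $G_{i+1}$ has conditional probability at most $3\eta/2$. It follows that $|\hat Q_i-Q_i|\le2|Z|\eta+e_{i+1}$, and so $e_i\le e_{i+1}+3|Z|\eta$.

The chosen maximizer $\pi$ therefore satisfies $Q_j(z,\pi)\ge v(z)-6J|Z|\eta$. At checkpoint $j$ the route is the output policy itself, and labels outside $G_j$ have total probability at most $|Z|\eta$. So the expected sum of $V^*(s_h)-Q^*(s_h,a_h)$ over block $j$ is at most $7J|Z|\eta$. Summing over blocks gives a suboptimality of at most $\epsilon/2$. The failure event adds at most $\epsilon/2$. ∎

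## Appendix D: Theorem 3

### D.1 Part (a)

For the upper bound, apply Theorem 2 with $J=\lceil CH^{1-\lambda}\rceil$ for a large constant $C$. Because $\lambda>1/2$, this uses at most $\exp(H^\lambda)$ episodes.

For the lower bound, put $\ell=\lceil9H^\lambda\rceil$, $m=\lfloor H/(4\ell)\rfloor$ and $p=1/(m\ell)$. Use independent uniform passwords in the order
$$\omega_{1,1},\dots,\omega_{1,m},\ \omega_1,\ \ \omega_{2,1},\dots,\omega_{2,m},\ \omega_2,\ \ \dots,\ \omega_m.$$

The episode starts on a *main line* of exactly $m$ attempts with $\ell$ guesses each. Each attempt is submitted to the current password $\omega_i$. Initially $i=1$, and each acceptance increases $i$ by one. Completing the main line leads to Win, whatever was accepted.

Each guess $b$ of $\omega_i(k)$ is challenged with probability $p$. The agent then leaves the main line for good and enters a *corridor*. There it guesses the $m\ell$ bits of $\omega_{i,1},\dots,\omega_{i,m}$ in order, and each guess is audited in a separate step. Finally the challenged guess is audited. A failed audit leads to Lose, and passing all audits leads to Win.

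A main-line label records the attempt number, $i$ and $k$. A corridor label records $(i,k,b)$, the position in the corridor and any bit awaiting audit. There are at most $16m^2\ell^2\le H^2$ labels. A state adds the step number and, on the main line, the word being typed. We include the states that can occur under some choice of passwords.

Every episode is absorbed by step $3m\ell+2\le H$. The optimal value is one on the main line. In a corridor it is one if the guesses recorded in the label are correct, and zero otherwise. So this is a sure-win instance.

For the analysis, let the corridor remember each word and submit it when its last bit is guessed, with rejection leading to Lose. This does not alter the interaction, since the first $\ell-1$ bits have passed their audits and the word is always accepted. Both assumptions of Section A.2 now hold.

Suppose $T+1\le m^2/2$, and treat one episode of $\hat\pi$ as deployment $T+1$. The password $\omega_i$ has index $i(m+1)$. By Lemma 1, with probability $1-o(1)$ at most $m/2$ main-line attempts of this episode are accepted.

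The main line is completed with probability $(1-p)^{m\ell}\ge1/4$. When both events occur, the number $W$ of wrong main-line guesses is at least $m\ell/8$. A wrong guess is therefore challenged with probability
$$p\,\mathbb EW\ge\tfrac18\left(\tfrac14-o(1)\right)>\tfrac1{50},$$
and the episode is then lost. Hence $T^*_{\mathrm{win}}=\Omega(m^2)=\Omega(H^{2-2\lambda})$. ∎

### D.2 The Lower Bound in Part (b)

Apply Theorem 1 with $\ell=\lceil9H^\lambda\rceil$, $m=\lfloor(H-2)/(512\ell^2)\rfloor$ and the largest $r$ with $2(2m\ell)^r\le|Z|$. Here $m=\Theta(H^{1-2\lambda})$ and $2m\ell=\Theta(H^{1-\lambda})$. By (1), $m^r\ge|Z|^\rho H^{-1+2\lambda-o(1)}\ge|Z|^\rho/H$. ∎

### D.3 A Learner for Sure-Win Instances

A *cell* is a pair consisting of a step number and a label. There are $K=H|Z|$ cells. Let $W$ be the unknown set of *winning* cells, those of value one. Two facts follow from the sure-win property.

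- If some state in a cell can reach a winning cell with positive probability, then the first cell is winning.
- Every winning state before step $H$ has an action that leads only to winning cells.

For a set $M$ of cells, let $\pi_M$ choose an action maximizing the probability that the next cell lies in $M$, with fixed tie-breaking. Let $\Pi$ be the set of these policies, so that $|\Pi|\le2^K$.

**Parameters**: Fix $0<\mu<\lambda$ and $\epsilon=1/50$. Set
$$w=\lfloor H^\mu\rfloor,\qquad m=\lceil H/w^2\rceil,\qquad q=2^{\lceil\sqrt{\log_2K}\rceil},\qquad\eta=\frac{\epsilon}{3K}.$$
Let $k$ be least with $q^k\ge4m$. Put $g_j=(q^kw)^{(j-k)/k}$, and let $J$ be least with $g_J>K$. Finally set
$$x=\lceil2k(1+qw\ln K)\rceil,\qquad d_{\max}=1+w2^J.$$

**Probes**: A *probe* $y$ consists of a cell, a depth $d(y)\le d_{\max}$, and a route that reaches the cell with probability at least $(\eta/2)^{d(y)}$. There is at most one probe for each cell and depth, and a probe never changes once created. Initially there is only the *root* probe, at the initial cell and with depth zero.

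The learner also keeps a directed graph on the cells, initially without edges. Each cell counts as its own ancestor and descendant. Let $W_0\subseteq W$ be the set of final cells that have been seen to pay reward one.

**Extensions**: A *prefix* of $y$ is a possibly empty sequence $(M_1,\dots,M_i)$ of sets of cells. It stands for the policy that follows the route of $y$, and then plays each of $\pi_{M_1},\dots,\pi_{M_i}$ for $w$ steps. A prefix that reaches step $H$ is *complete*.

To *extend* an incomplete prefix, apply Lemma 2 to it with $p=(\eta/2)^{d_{\max}}$, but condition on the label at the step of $y$. The proof of the lemma is unchanged. Let $C(y;M_1,\dots,M_i)$ be the set of cells in the next window whose estimated probability is at least $\eta$ under some $\pi\in\Pi$.

For each such cell $c$, add an edge from the cell of $y$ to $c$. If $d(y)<d_{\max}$, also create a probe at $c$ of depth $d(y)+1$, unless one exists. Its route is the prefix followed by $\pi$. No prefix is extended twice.

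**Rounds**: Given a probe $y$ and a set $X$ of cells, let $Y$ be the current set of ancestors of $X\cup W_0$. *Decode* a prefix by setting
$$M_1=C(y)\cap Y,\qquad M_2=C(y;M_1)\cap Y,\qquad\dots$$
Stop at the first prefix, possibly the empty one, that is complete or has not been extended.

A *round* is one deployment. In it, the learner decodes a prefix for every probe and every $X$ with $|X|\le x$, and extends all the incomplete ones. After
$$T=\lceil H/w\rceil(wq^J+1)$$
rounds, it outputs the prefix of the root decoded with $X=\emptyset$, continued arbitrarily if incomplete.

There are at most $TK(d_{\max}+1)(K+1)^x$ extensions. We choose $\delta$ so that all of them succeed with probability at least $1-\epsilon/2$, and we work on this event. We may assume that the initial cell is winning, since otherwise every policy is optimal.

### D.4 The Upper Bound in Part (b)

Every edge represents a passage of positive probability. Hence all ancestors of winning cells are winning.

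Call a probe *winning* if its cell is. Its *true prefixes* are defined by starting from the empty prefix and setting $M_{i+1}=C(y;M_1,\dots,M_i)\cap W$. The probe *advances* when its next true prefix is extended. After $i$ advances, its *children* are the cells in $M_1\cup\dots\cup M_i$, and it is *finished* if $(M_1,\dots,M_i)$ is complete. The decoding rule gives the following.

> **Advance rule.** Let $y$ be an unfinished winning probe. If all its children are ancestors of $X\cup W_0$ for some $X\subseteq W$ with $|X|\le x$, then $y$ advances in the next round.

**Lemma 4.** *Conditional on visiting the cell of a winning probe, a true prefix $(M_1,\dots,M_i)$ ends in a cell of $M_i$ with probability at least $1-\epsilon/2$. In particular, after $i\ge1$ advances a probe at step $h$ has a child at step $\min\{H,h+iw\}$.*

*Proof.* All probabilities are conditional on the visit. Write $c_h$ for the cell at step $h$. Consider a step $h$ at which the true prefix plays $\pi_M$. Let $M'$ agree with $W$ on the cells of step $h+1$, and with $M$ elsewhere.

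Playing this window with $\pi_{M'}$ leaves the law of $s_h$ unchanged, and moves every winning $s_h$ to a winning cell. Under $\pi_{M'}$, each winning cell of step $h+1$ outside $M$ has probability at most $3\eta/2$, because its estimate was below $\eta$. Since $\pi_M$ maximizes the probability of entering $M$, the true prefix satisfies
$$\Pr(c_{h+1}\in M)\ge\Pr(c_h\in W)-\tfrac32\eta|Z|.$$
As $M\subseteq W$, the losses add up to at most $\frac32\eta K=\epsilon/2$. ∎

The next lemma is the main step. "At time $t$" means after round $t$.

**Lemma 5.** *Let $y_0$ be a winning probe that exists at time $t_0$, with step $h_0$ and depth $d_0\le d_{\max}-2^J$. At time $t_1=t_0+q^J$, some descendant of its cell at step at least $\min\{H,h_0+mw\}$ has a winning probe of depth at most $d_0+2^J$.*

*Proof.* Suppose not. Call a winning probe *relevant* if its cell is a descendant of the cell of $y_0$ at time $t_1$. By Lemma 4, every relevant probe of depth below $d_0+2^J$ is unfinished at time $t_1$ and has made at most $m-1$ advances.

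Let $B_j(y,t)$ be the set of winning cells that, at time $t$, are descendants of the cell of $y$ and have a probe of depth at most $d(y)+2^j$. These sets grow with $j$ and $t$. We prove the following claim by induction on $j$.

> If a relevant probe $y$ exists at time $b$, with $d(y)+2^j\le d_0+2^J$ and $b+q^j\le t_1$, then $|B_j(y,b+q^j)|\ge g_j$.

For $y=y_0$ and $j=J$, the claim gives more than $K$ cells. This contradiction proves the lemma.

For $j\le k$ we have $g_j\le1$, and the cell of $y$ suffices. So let $j>k$, and suppose that $|B_j(y,b+q^j)|<g_j$. For $b\le t<b+q^j$ and $j-k\le i\le j$, define the *old* and *fresh* cells by
$$O_i(t)=B_i(y,t-q^i),\qquad F_i(t)=B_i(y,t)\setminus O_i(t),$$
where $O_i(t)$ is taken to be empty if $t-q^i<b$. In particular, $O_j(t)$ is empty.

*Covering the old cells.* Let $i<j$ and $c\in O_i(t)$. At time $t-q^i$, the cell $c$ had a relevant probe of depth at most $d(y)+2^i$. By induction, $c$ has at least $g_i$ descendants in $B_{i+1}(y,t)$. Either one of them lies in $O_{i+1}(t)$, or all of them lie in $F_{i+1}(t)$.

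At most $K$ cells are of the second kind. If there are any, sample $1+\lfloor|F_{i+1}(t)|\ln K/g_i\rfloor$ cells uniformly from $F_{i+1}(t)$. The sample misses the descendants of a given such cell with probability below $1/K$. So some sample contains a descendant of every one of them.

Let $X(t)\subseteq W$ be the union of these samples over $i$. By downward induction on $i$, every cell of $O_{j-k}(t)$ is an ancestor of $X(t)$.

*The cover is usually small.* A cell belongs to $F_{i+1}(t)$ for at most $q^{i+1}$ values of $t$, and fewer than $g_j$ cells are involved. The average of $|F_{i+1}(t)|/g_i$ over the $q^j$ values of $t$ is therefore at most
$$q^{i+1-j}\,\frac{g_j}{g_i}=q\,w^{(j-i)/k}\le qw.$$
So the average of $|X(t)|$ is at most $k(1+qw\ln K)\le x/2$. Call $t$ *good* if $|X(t)|\le x$. By Markov's inequality there are at least $q^j/2\ge2m\tau$ good times, where $\tau=q^{j-k}$.

*Good times force advances.* Let $t\ge b+\tau$ be good. If $y$ did not advance in rounds $t-\tau+1,\dots,t$, then all its children lie in $O_{j-k}(t)$. By the advance rule, it advances in round $t+1$.

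Thus every good $t\ge b+\tau$ has an advance among rounds $t-\tau+1,\dots,t+1$. Each advance accounts for at most $\tau+1$ values of $t$. The number of good times is then at most $\tau+(m-1)(\tau+1)<2m\tau$. This contradiction proves the claim. ∎

**Correctness**: Each child of the root has a probe of depth one. Since $mw^2\ge H$, at most $w$ applications of Lemma 5 lead from it to a winning cell at step $H$, within depth $d_{\max}$. That cell has been observed, so it lies in $W_0$.

Each child of the root therefore becomes an ancestor of $W_0$ within $wq^J$ rounds. By the advance rule, the root advances at least once every $wq^J+1$ rounds until it is finished. After $T$ rounds, decoding with $X=\emptyset$ returns its complete true prefix. By Lemma 4, this policy has value at least $1-\epsilon/2$. The failure event costs at most another $\epsilon/2$.

**Resources**: Let $\rho'=(1-2\mu)/(1-\mu)$. We have $q=H^{o(1)}$ and $q^k=H^{1-2\mu+o(1)}$. Since $g_{J-1}\le K$,
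$$q^J\le q^{k+1}K^{\log q^k/\log(q^kw)}=H^{1-2\mu+o(1)}K^{\rho'}.$$
This implies $J=O(\sqrt{\log K})$, and so $2^J=H^{o(1)}$. Hence
$$T\le H^{2-2\mu+\rho'+o(1)}\,|Z|^{\rho'},$$
and the logarithm of the number of episodes is $O(w+(d_{\max}+x)\log K)=H^{\mu+o(1)}$.

Because $2-2\lambda+\rho<3$, a choice of $\mu<\lambda$ close enough to $\lambda$ gives $T\le H^3|Z|^\rho$ with at most $\exp(H^\lambda)$ episodes. ∎
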